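\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\up}{{\uparrow}}\newcommand{\dn}{{\downarrow}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\ce}[1]{\lceil #1\rceil}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\ands}{\quad\mbox{and}\quad}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\kr}{Ker}
\DeclareMathOperator{\spn}{span}

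\begin{document}

\title[Duality for poset-causal systems]{Controllability, observability and duality for poset-causal systems: A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Poset-causal systems are finite dimensional, linear, time invariant systems whose subsystems communicate along a finite partial order. Ter Horst and Zeelie attached six structured subspaces to such a system. They proved that these bound the reachable and unobservable subspaces, identified the optimal bounds, and showed that the six subspaces are paired under duality. We give a short, self-contained proof of these theorems. All six subspaces are expressed through two operations, which round a subspace down or up to a structured one. The bounds can be read off from the resulting formulas, and duality holds because orthogonal complementation interchanges the two operations.
\end{abstract}

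\maketitle

\section{Introduction}

Large control systems are often built from subsystems, each of which can influence only some of the others. Shah and Parrilo \cite{SP08} modeled this flow of information by a partial order, and the resulting poset-causal systems have been studied in optimal decentralized control, see for example \cite{SP13}. They include the coordinated linear systems of Ran and van Schuppen \cite{RvS08}.

Notions of controllability and observability adapted to coordinated linear systems are due to Kempker, Ran and van Schuppen \cite{KRvS12}. Ter Horst and Zeelie \cite{tHZ21} developed such notions for arbitrary finite posets and established their duality, see also the thesis \cite{Z23}. Other network-respecting notions, based on quiver representations, were recently studied by Murota and Soma \cite{MS26}.

Let $\cP=(P,\succeq)$ be a poset with $P=\{1,\ldots,p\}$. A \emph{poset-causal system} $\Sigma_\cP\sim(A,B,C,D)$ is a system
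\[
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
with state space $\cX=\bigoplus_{j\in P}\cX_j$, where $\cX_j=\BR^{n_j}$, and with similarly partitioned inputs and outputs, such that
\begin{equation}\label{eq:pattern}
A_{ij},\ B_{ij},\ C_{ij},\ D_{ij}\ \mbox{ are zero unless } j\succeq i.
\end{equation}
A subspace of $\cX$ is \emph{structured} if it is a direct sum of subspaces of the $\cX_j$. The reachable subspace $\cR$ and the unobservable subspace $\cN$ need not be structured, and in \cite{tHZ21} each of them is given three structured substitutes. The main results there, Theorems 3.3, 4.3 and 5.1 (we use the numbering of the arXiv version), state that
\[
\ov\cR\subseteq\cR^\circ\subseteq\cR\subseteq\wt\cR
\ands
\ov\cN\subseteq\cN\subseteq\cN^\circ\subseteq\wt\cN,
\]
that the neighbours of $\cR$ and $\cN$ in these chains are the best structured bounds, and that orthogonal complementation turns each chain into the other chain of the dual system.

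In the present paper we derive all three theorems from one set of formulas. Write $\fl\cV$ for the largest structured subspace contained in a subspace $\cV$, and $\ce\cV$ for the smallest one containing $\cV$. We show that there are subspaces $\cR_i$ and $\cM_i$, attached to the $i$-th input and the $i$-th output, for which
\begin{equation}\label{eq:table}
\begin{aligned}
\ov\cR&=\sum_{i\in P}\fl{\cR_i}, &\qquad \cR^\circ&=\fl\cR, &\qquad \wt\cR&=\sum_{i\in P}\ce{\cR_i},\\
\wt\cN&=\bigcap_{i\in P}\ce{\cM_i}, & \cN^\circ&=\ce\cN, & \ov\cN&=\bigcap_{i\in P}\fl{\cM_i}.
\end{aligned}
\end{equation}
Here every space lies in $\cX$ and the ranges of the indices do not depend on the order. Orthogonal complementation reverses inclusions, so it interchanges intersections with sums and $\ce{\,\cdot\,}$ with $\fl{\,\cdot\,}$. By classical duality it takes $\cM_i$ and $\cN$ to the spaces $\cR_i$ and $\cR$ of the dual system. Hence it takes the second row of \eqref{eq:table} to the first row for the dual system, which is the duality theorem.

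In \cite{tHZ21}, the controllability theorem rests on a decomposition of trajectories (Lemma 2.16), obtained from a calculus of block compressions. We replace these by the invariance of one coordinate subspace. Duality is assembled there from twelve families of local identities (Lemmas 5.2, 5.3 and 5.5). As input we need only one of them, namely classical duality for an upstream system. We also prove that weak local controllability implies controllability by examining a single vector orthogonal to $\cR$, in place of an inductive construction of inputs.

The ingredients have precedents. The extremal properties of $\fl\cV$ and $\ce\cV$ are those found in \cite{tHZ21} for $\cV=\cR$ and $\cV=\cN$, and the spaces $\cM_i$ are used in \cite[Lemma 4.1]{tHZ21} to describe $\cN$. Componentwise, the rule $\ce\cV^\perp=\fl{\cV^\perp}$ is the projection/cross-section duality of coding theory \cite{F01,FG12}, which also appears as \cite[(5.3)]{tHZ21}. Exchanging largest and smallest subspaces by complementation is a standard device of geometric control \cite{BM92}. Our contribution is the reduction to \eqref{eq:table} and the shorter proofs. These use only elementary linear algebra, and no result from the cited works is assumed.

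The paper is organized as follows. Section \ref{S:Prelim} fixes notation and introduces the two rounding operations. Controllability is treated in Section \ref{S:Contr}. The observability results are stated in Section \ref{S:Obs}, and they are deduced from the duality theorem in Section \ref{S:Dual}.

\section{Poset-causal systems and structured subspaces}\label{S:Prelim}

This section collects the notation and proves the one lemma on subspaces that we need.

\subsection{Poset-causal systems and their duals}
For $i\in P$, the \emph{downstream} and \emph{upstream sets} are
\[
\dn i=\{j\in P: i\succeq j\}\ands \up i=\{j\in P: j\succeq i\}.
\]
For $S\subseteq P$ we view $\cX_S=\bigoplus_{j\in S}\cX_j$ as a subspace of $\cX$, and $\pi_j$ denotes the orthogonal projection onto $\cX_j$. For a block matrix $G$, we write $G(S,T)$ for the submatrix with block rows in $S$ and block columns in $T$.

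For any real matrices $A,B,C$ of compatible sizes, set
\[
\cR(A,B)=\sum_{k\geq0}\im A^kB \ands \cN(C,A)=\bigcap_{k\geq0}\kr CA^k.
\]
For the system $\Sigma_\cP$ itself we abbreviate these to $\cR$ and $\cN$. It is \emph{controllable} if $\cR=\cX$ and \emph{observable} if $\cN=\{0\}$. The rules $(\bigcap_k\cV_k)^\perp=\sum_k\cV_k^\perp$ and $(\kr G)^\perp=\im G^\intercal$ give the classical duality
\begin{equation}\label{eq:classical}
\cN(C,A)^\perp=\cR(A^\intercal,C^\intercal),
\end{equation}
where the complement is taken in the space on which $A$ acts.

The \emph{dual system} is $\Sigma_{\cP_d}\sim(A^\intercal,C^\intercal,B^\intercal,D^\intercal)$, where $\cP_d$ is $\cP$ with the order reversed. It satisfies \eqref{eq:pattern} for $\cP_d$, and its dual is $\Sigma_\cP$. A superscript $d$ marks the subspaces belonging to the dual system. Thus $\cN^\perp=\cR^d$.

\subsection{Rounding to structured subspaces}
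If $\cS=\bigoplus_j\cS_j$ with $\cS_j\subseteq\cX_j$, we call $\cS_j$ the $j$-th \emph{component} of $\cS$. Sums, intersections and orthogonal complements of structured subspaces are structured, and they are computed componentwise. For an arbitrary subspace $\cV\subseteq\cX$, define
\[
\fl\cV=\bigoplus_{j\in P}(\cX_j\cap\cV)\ands \ce\cV=\bigoplus_{j\in P}\pi_j\cV.
\]

\begin{lem}\label{L:round}
The space $\fl\cV$ is the largest structured subspace contained in $\cV$, and $\ce\cV$ is the smallest structured subspace containing $\cV$. Moreover,
\begin{equation}\label{eq:swap}
\ce\cV^\perp=\fl{\cV^\perp}\ands \fl\cV^\perp=\ce{\cV^\perp}.
\end{equation}
\end{lem}

\begin{proof}[\bf Proof]
We have $\fl\cV\subseteq\cV\subseteq\ce\cV$, the second inclusion because $v=\sum_j\pi_jv$. Both operations preserve inclusions and fix every structured subspace, which gives the extremal properties. Complementation is an inclusion-reversing bijection from the structured subspaces containing $\cV$ to those contained in $\cV^\perp$, so it sends the smallest to the largest. This is the first identity. For the second, replace $\cV$ by $\cV^\perp$ and take complements.
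\end{proof}

\section{Downstream reachable states and controllability}\label{S:Contr}

In this section we establish the first row of \eqref{eq:table} and deduce the controllability theorems. The subspaces and the notions of controllability are those of \cite{tHZ21}.

\subsection{Downstream reachable states}
The \emph{$i$-downstream reachable set} is
\[
\cR_i=\cR\bigl(A(\dn i,\dn i),B(\dn i,i)\bigr)\subseteq\cX_{\dn i},
\]
and the three structured substitutes for $\cR$ are defined by
\begin{equation}\label{eq:defR}
\ov\cR=\bigoplus_{j\in P}\sum_{i\in\up j}(\cX_j\cap\cR_i),\qquad
\cR^\circ=\fl\cR,\qquad
\wt\cR=\bigoplus_{j\in P}\sum_{i\in\up j}\pi_j\cR_i.
\end{equation}

\begin{lem}\label{L:R}
Every poset-causal system satisfies
\[
\cR=\sum_{i\in P}\cR_i,\qquad \ov\cR=\sum_{i\in P}\fl{\cR_i},\qquad \wt\cR=\sum_{i\in P}\ce{\cR_i}.
\]
\end{lem}

\begin{proof}[\bf Proof]
By \eqref{eq:pattern} and transitivity, $\cX_{\dn i}$ is invariant under $A$ and contains the range of the block column $B(P,i)$. Hence $\cR_i=\cR(A,B(P,i))$, and summing over $i$ gives $\cR$. If $i\notin\up j$, then $\cR_i\subseteq\cX_{\dn i}$ is orthogonal to $\cX_j$. The inner sums in \eqref{eq:defR} may therefore run over all $i\in P$, which gives the other two formulas.
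\end{proof}

\subsection{Independent and weak upstream controllability}

\begin{defn}
The system $\Sigma_\cP$ is \emph{independently controllable} when $\ov\cR=\cX$. It is \emph{weakly upstream controllable} when $\wt\cR=\cX$.
\end{defn}

\begin{thm}[{\cite[Theorem 3.3]{tHZ21}}]\label{T:Contr}
Every poset-causal system satisfies
\begin{equation}\label{eq:chainR}
\ov\cR\subseteq\cR^\circ\subseteq\cR\subseteq\wt\cR=\ce\cR.
\end{equation}
Thus independent controllability implies controllability, which implies weak upstream controllability. Every structured subspace contained in $\cR$ lies in $\cR^\circ$, and every structured subspace containing $\cR$ contains $\wt\cR$.
\end{thm}

\begin{proof}[\bf Proof]
Since $\cR=\sum_i\cR_i$ and the projections $\pi_j$ are linear,
\[
\sum_i\fl{\cR_i}\subseteq\fl\cR\subseteq\cR\subseteq\ce\cR=\sum_i\ce{\cR_i}.
\]
By Lemma \ref{L:R} this is \eqref{eq:chainR}. The last assertion is Lemma \ref{L:round} for $\cV=\cR$.
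\end{proof}

\begin{ex}
Take $P=\{1,2\}$ with $1\succeq2$, $\cX_1=\spn\{e_1,e_2\}$, $\cX_2=\spn\{e_3,e_4\}$ and $A=0$. Let the block columns of $B$ have ranges $\cR_1=\spn\{e_1+e_3,e_2+e_4\}$ and $\cR_2=\spn\{e_3\}$. Then all inclusions in \eqref{eq:chainR} are strict, since the chain reads
\[
\spn\{e_3\}\subsetneq\spn\{e_1,e_3\}\subsetneq\spn\{e_1,e_3,e_2+e_4\}\subsetneq\BR^4.
\]
\end{ex}

\subsection{Weak local controllability}

\begin{defn}
The system $\Sigma_\cP$ is \emph{weakly locally controllable} when $\pi_i\cR_i=\cX_i$ for all $i\in P$.
\end{defn}

The next result is not needed for the three main theorems.

\begin{thm}[{\cite[Lemma 3.9 and Theorem 3.10]{tHZ21}}]\label{T:LocContr}
Weak local controllability of a poset-causal system is equivalent to controllability of all the pairs $(A_{ii},B_{ii})$, and it implies controllability of the system.
\end{thm}

\begin{proof}[\bf Proof]
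Since $\up i\cap\dn i=\{i\}$, we have $\pi_iAv=A_{ii}\pi_iv$ for all $v$ in the invariant subspace $\cX_{\dn i}$. Hence $\pi_iA^kB(P,i)=A_{ii}^kB_{ii}$ for $k\geq0$, so that $\pi_i\cR_i=\cR(A_{ii},B_{ii})$. This proves the equivalence.

Suppose that $\cR\neq\cX$, and take $x\neq0$ orthogonal to $\cR$. Choose $i$ minimal in the poset among the indices with $\pi_ix\neq0$, so that $\pi_jx=0$ for $j\in\dn i\setminus\{i\}$. For every $v\in\cR_i\subseteq\cR\cap\cX_{\dn i}$ we get $0=\langle x,v\rangle=\langle\pi_ix,\pi_iv\rangle$. Therefore $\pi_i\cR_i\neq\cX_i$.
\end{proof}

\section{Upstream indistinguishable states and observability}\label{S:Obs}

We now establish the second row of \eqref{eq:table} and state the observability theorems, whose proofs are in Section \ref{S:Dual}. Following \cite{tHZ21}, the \emph{$i$-upstream indistinguishable set} is
\[
\cN_i=\cN\bigl(C(i,\up i),A(\up i,\up i)\bigr)\subseteq\cX_{\up i},
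\]
and the three structured substitutes for $\cN$ are defined by
\begin{equation}\label{eq:defN}
\ov\cN=\bigoplus_{j\in P}\bigcap_{i\in\dn j}(\cX_j\cap\cN_i),\qquad
\cN^\circ=\ce\cN,\qquad
\wt\cN=\bigoplus_{j\in P}\bigcap_{i\in\dn j}\pi_j\cN_i.
\end{equation}

\begin{lem}\label{L:N}
With $\cM_i=\cN_i\oplus\cX_{P\setminus\up i}$, every poset-causal system satisfies
\[
\ov\cN=\bigcap_{i\in P}\fl{\cM_i}\ands \wt\cN=\bigcap_{i\in P}\ce{\cM_i}.
\]
\end{lem}

\begin{proof}[\bf Proof]
If $i\in\dn j$, then $\cX_j\subseteq\cX_{\up i}$, and the $j$-th components of $\fl{\cM_i}$ and $\ce{\cM_i}$ are $\cX_j\cap\cN_i$ and $\pi_j\cN_i$. Otherwise $\cX_j\subseteq\cM_i$, so both components equal $\cX_j$ and do not affect the intersections.
\end{proof}

\begin{defn}
The system $\Sigma_\cP$ is \emph{independently observable} when $\wt\cN=\{0\}$. It is \emph{weakly downstream observable} when $\ov\cN=\{0\}$, and \emph{weakly locally observable} when $\cX_i\cap\cN_i=\{0\}$ for all $i\in P$.
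\end{defn}

\begin{thm}[{\cite[Theorem 4.3]{tHZ21}}]\label{T:Obs}
Every poset-causal system satisfies
\begin{gather}
\fl\cN=\ov\cN\subseteq\cN\subseteq\cN^\circ\subseteq\wt\cN,\label{eq:chainN}\\
\wt\cN^\perp\subseteq(\cN^\circ)^\perp\subseteq\cN^\perp\subseteq\ov\cN^\perp=\ce{\cN^\perp}.\label{eq:chainNperp}
\end{gather}
In particular, the $j$-th component $\ov\cN^j$ of $\ov\cN$ satisfies
\begin{equation}\label{eq:compN}
\ov\cN^j=\cX_j\cap\cN\ands \cX_j\ominus\ov\cN^j=\pi_j(\cN^\perp).
\end{equation}
Independent observability implies observability, which implies weak downstream observability. Every structured subspace contained in $\cN$ lies in $\ov\cN$, and every structured subspace containing $\cN$ contains $\cN^\circ$.
\end{thm}

\begin{thm}[{\cite[Theorem 4.5]{tHZ21}}]\label{T:LocObs}
Weak local observability of a poset-causal system is equivalent to observability of all the pairs $(C_{ii},A_{ii})$, and it implies observability of the system.
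\end{thm}

\section{Duality}\label{S:Dual}

With both rows of \eqref{eq:table} available, the duality theorem is obtained by taking orthogonal complements.

\begin{thm}[{\cite[Theorem 5.1]{tHZ21}}]\label{T:Dual}
A poset-causal system $\Sigma_\cP$ and its dual $\Sigma_{\cP_d}$ satisfy
\begin{align}
(\ov\cR)^d&=\wt\cN^\perp, & (\cR^\circ)^d&=(\cN^\circ)^\perp, & (\wt\cR)^d&=\ov\cN^\perp,\label{eq:dual1}\\
(\wt\cN)^d&=\ov\cR^\perp, & (\cN^\circ)^d&=(\cR^\circ)^\perp, & (\ov\cN)^d&=\wt\cR^\perp.\label{eq:dual2}
\end{align}
Moreover:
\begin{itemize}
\item[(i)] weak upstream controllability of $\Sigma_\cP$ is equivalent to weak downstream observability of $\Sigma_{\cP_d}$;
\item[(ii)] independent controllability of $\Sigma_\cP$ is equivalent to independent observability of $\Sigma_{\cP_d}$;
\item[(iii)] $\cR^\circ=\cX$ is equivalent to $(\cN^\circ)^d=\{0\}$;
\item[(iv)] weak local controllability of $\Sigma_\cP$ is equivalent to weak local observability of $\Sigma_{\cP_d}$.
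\end{itemize}
\end{thm}

The first equivalence in the arXiv version of \cite{tHZ21} uses the terms ``upstream controllable'' and ``downstream observable'', which are defined there only with the qualifier ``weakly''. Items (i)--(iii) cover all three pairs of subspaces to which it could refer.

\begin{proof}[\bf Proof]
The downstream set of $i$ in $\cP_d$ is $\up i$. Hence \eqref{eq:classical}, applied in $\cX_{\up i}$, gives
\[
\cM_i^\perp=\cX_{\up i}\ominus\cN_i=\cR\bigl(A(\up i,\up i)^\intercal,C(i,\up i)^\intercal\bigr)=\cR_i^d.
\]
Now use Lemma \ref{L:N}, then \eqref{eq:swap}, and then Lemma \ref{L:R} for the dual system:
\begin{align*}
\wt\cN^\perp&=\sum_i\ce{\cM_i}^\perp=\sum_i\fl{\cR_i^d}=(\ov\cR)^d,\\
\ov\cN^\perp&=\sum_i\fl{\cM_i}^\perp=\sum_i\ce{\cR_i^d}=(\wt\cR)^d.
\end{align*}
Also $(\cN^\circ)^\perp=\ce\cN^\perp=\fl{\cR^d}=(\cR^\circ)^d$. This proves \eqref{eq:dual1}. Applying \eqref{eq:dual1} to $\Sigma_{\cP_d}$ and taking complements gives \eqref{eq:dual2}, and with it (i)--(iii).

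The $i$-th component of the identity $\fl{\cM_i}^\perp=\ce{\cR_i^d}$ is $\cX_i\ominus(\cX_i\cap\cN_i)=\pi_i\cR_i^d$. So a system is weakly locally observable exactly when its dual is weakly locally controllable. Applied to $\Sigma_{\cP_d}$, this is (iv).
\end{proof}

\begin{proof}[\bf Proof of Theorems \ref{T:Obs} and \ref{T:LocObs}]
By \eqref{eq:dual1} and $\cR^d=\cN^\perp$, the chain \eqref{eq:chainR} for the dual system is \eqref{eq:chainNperp}. Taking complements and using \eqref{eq:swap} gives \eqref{eq:chainN}. The $j$-th components of the equalities in these two chains are \eqref{eq:compN}. The implications in Theorem \ref{T:Obs} follow from \eqref{eq:chainN}, and its last assertion is Lemma \ref{L:round} for $\cV=\cN$.

By (iv) and \eqref{eq:classical}, Theorem \ref{T:LocObs} is Theorem \ref{T:LocContr} for the dual system, whose diagonal pairs are $(A_{ii}^\intercal,C_{ii}^\intercal)$.
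\end{proof}

\begin{rem}
The proofs of Theorems \ref{T:Contr}, \ref{T:Obs} and \ref{T:Dual} do not use anti-symmetry, so these theorems hold, with the same definitions, for finite pre-orders. This is not so for Theorem \ref{T:LocContr}. Take $1\succeq2\succeq1$, scalar blocks, $A=0$ and all entries of $B$ equal to $1$. Then $\cR_1=\cR_2=\cR=\spn\{e_1+e_2\}$, so $\pi_i\cR_i=\cX_i$ for both $i$, although $\cR\neq\cX$.
\end{rem}

\section{Conclusion}

The controllability, observability and duality theorems of ter Horst and Zeelie follow from the formulas \eqref{eq:table}, together with two facts about the system: $\cR=\sum_i\cR_i$, and the classical duality \eqref{eq:classical}. Everything else is a property of rounding a subspace to a structured one. In particular, the extremal property that makes the bounds optimal also accounts for their duality.

\end{document}
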